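# Sampled Equilibrium Tracking in Arbitrary Norms: An Iterated-Logarithm Barrier for Averaged Runge–Kutta Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamics that contract at rate $c$ track a moving equilibrium with asymptotic error at most $\ell_\theta/c^2$ times the speed of the parameter, whatever the norm. We ask how much of this guarantee survives when the vector field, with Lipschitz constant $\ell=\kappa c$, is evaluated only once per time $1/\ell$. We study time-invariant schemes that alternate an explicit Runge–Kutta step, with bounded coefficient sums and step size $O(1/\ell)$, and a convex average of the last $W$ outputs. For large $\kappa$, in the worst case over dimensions, norms and initial histories, the best such scheme loses a factor between $\Psi/\log\Psi$ and $\Psi$, up to constants, where $\Psi=\log(\kappa/W+\log\kappa)$. In particular, averaging over dyadic lags loses only $O(\log\log\kappa)$, and no choice of schemes in this class keeps the loss bounded. The lower bound comes from strongly contracting vector fields on which the scheme has a periodic orbit.

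## I. Introduction

*Problem description and motivation:* Davydov, Centorrino, Gokhale, Russo and Bullo [1, Theorem 2] proved that contracting dynamics $\dot x=F(x,\theta(t))$ satisfy

$$\limsup_{t\to\infty}\|x(t)-x^\star(\theta(t))\|\le \frac{\ell_\theta}{c^2}\,\limsup_{t\to\infty}\|\dot\theta(t)\|. \tag{1}$$

Here $c$ is the contraction rate and $\ell_\theta$ is the Lipschitz constant of $F$ in $\theta$. The bound holds in every norm. The first direction for future work proposed in [1] is to obtain similar bounds after discretization.

If $F$ is $\ell$-Lipschitz in the state, a natural budget is one evaluation per time $1/\ell$. For the $\ell_\infty$ norm, Euler's method recovers (1) within this budget. We ask whether the same is possible, up to a constant, in all norms.

*Literature review:* Let $\kappa=\ell/c$. In Euclidean space, the extragradient method computes a fixed equilibrium with $O(\kappa)$ evaluations per digit [2], and this order is optimal [3]. Euler's method achieves it in the $\ell_1$ and $\ell_\infty$ norms, but its guarantee in general norms is $O(\kappa^2)$ [4], [5].

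Approximating an implicit Euler step by $s$ fixed-point iterations gives $O(s\kappa^{1+1/s})$ in every norm. This is $O(\kappa^{3/2})$ for the extragradient method and $O(\kappa\log\kappa)$ for the best $s$. We regard these bounds as known and are aware of no better ones. In Hilbert space, a similar logarithm in [6] was removed in [7] by an argument that uses the inner product.

Classical results explain when Runge–Kutta methods fail to preserve contractivity [8], [9]. Loss of contractivity does not by itself prevent convergence, so we need a stronger failure.

We use several earlier ideas. Averaged iterations have been analyzed through random walks and optimal transport in [10], [11], where [11] also extends finite data to worst-case maps in $\ell_\infty$. Our upper bound applies Mineka's coupling [12] at every dyadic scale. Our lower bound prescribes a cycle and then interpolates a problem through it, as [13] does for the heavy-ball method.

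*Contributions:* First, Theorem 3 gives an explicit scheme that matches (1) within a factor $O(\log\log\kappa)$ in every norm. It uses $c$ and $\ell$, but not the norm. For a constant parameter, it improves $O(\kappa\log\kappa)$ evaluations per digit to $O(\kappa\log\log\kappa)$.

Second, Theorem 4 constructs periodic orbits for the averaged Runge–Kutta schemes of Definition 1 once $\kappa$ exceeds a quantitative threshold. The norm is within a factor two of the $\ell_\infty$ norm.

Finally, Theorem 6 determines the best tracking error in this class, for every memory length, up to the factor $\log\Psi$. The lower bound concerns this class only, not all algorithms.

## II. Notation and Preliminaries

*a) Contraction theory:* For a Lipschitz map $F$ on $(\mathbb R^d,\|\cdot\|)$, let $\operatorname{osL}(F)$ be the essential supremum of the logarithmic norm of its Jacobian. We use the following standard facts.

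- **(F1)** $\operatorname{osL}(F+G)\le\operatorname{osL}(F)+\operatorname{Lip}(G)$. A linear map $D$ has $\operatorname{osL}(D)\le0$ if $\|e^{tD}\|\le1$ for all $t\ge0$ [14].
- **(F2)** If $\operatorname{osL}(F)\le-c<0$, then $F$ has a unique zero and $\|F(x)-F(x')\|\ge c\|x-x'\|$. For $h>0$, the resolvent $(\mathrm{Id}-hF)^{-1}$ is defined everywhere and is $(1+hc)^{-1}$-Lipschitz [5], [14].
- **(F3)** A real-valued Lipschitz function on a subset of a metric space extends to the whole space with the same constant [15].

*b) Sampled tracking:* The parameter $\theta$ lies in a normed space. We assume:

- **(A1)** $\operatorname{osL}(F(\cdot,\theta))\le-c<0$ for every $\theta$;
- **(A2)** $F(x,\cdot)$ is $\ell_\theta$-Lipschitz for every $x$;
- **(A3)** $F(\cdot,\theta)$ is $\ell$-Lipschitz for every $\theta$.

The $j$th evaluation returns $F(x,\theta_j)$ at a chosen point $x$, where $\|\theta_{j+1}-\theta_j\|\le\delta$. With one evaluation per time $1/\ell$, the bound (1) becomes $\ell\ell_\theta\delta/c^2$.

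**Definition 1 (Averaged Runge–Kutta scheme).** Fix $M\ge1$. From a history $y_{-W},\dots,y_{-1}$, a scheme with $s$ stages and memory $W$ computes, for $k\ge0$ and $1\le l\le s$,

$$\begin{aligned}
x_k&=\sum_{j=1}^W p_j\,y_{k-j}, & Y_{k,l}&=x_k+h\sum_{m<l}a_{lm}F_{k,m},\\
F_{k,l}&=F(Y_{k,l},\theta_{ks+l}), & y_k&=x_k+h\sum_{l=1}^s b_lF_{k,l}.
\end{aligned}\tag{2}$$

Here $p$ is a probability vector, $A=(a_{lm})$ is strictly lower triangular, and

$$\sum_l b_l=1,\qquad \|b\|_1\le M,\qquad \|A\|_\infty\le M,\qquad 0<h\ell\le M.$$

The *mean lag* is $\tau=\sum_j jp_j$.

All coefficients, as well as $s$ and $W$, may depend on $c$ and $\ell$. The case $W=1$ gives ordinary explicit Runge–Kutta methods, including the Euler, extragradient and classical fourth-order methods.

**Definition 2 (Overhead).** Write $x_k^\star=x^\star(\theta_{(k+1)s})$. Given $c$ and $\ell$, the *overhead* of a scheme is the least $\Gamma$ such that

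$$\limsup_{k\to\infty}\|y_k-x_k^\star\|\le\Gamma\,\frac{\ell\ell_\theta\delta}{c^2}$$

for all dimensions, norms, fields satisfying (A1)–(A3), parameter sequences and histories. We set $\Gamma=\infty$ if there is no such number.

## III. Equilibrium Tracking with Dyadic Averaging

Choose an integer $0\le L\le\lceil\log_2(2\kappa)\rceil$ and set

$$N=2^L,\qquad h=\frac1{2\ell},\qquad s=\Big\lceil\log_2\Big(160\Big(\frac\kappa N+L^2\Big)\Big)\Big\rceil .$$

Consider the scheme

$$\begin{aligned}
Y_{k,1}=x_k&=y_{k-1}+\frac1{4L}\sum_{i=0}^{L-1}\frac{y_{k-1-2^i}-y_{k-1}}{2^i},\\
Y_{k,l+1}&=x_k+hF(Y_{k,l},\theta_{ks+l}),\qquad y_k=Y_{k,s+1}.
\end{aligned}\tag{3}$$

For $L=0$ we take $x_k=y_{k-1}$. This scheme has the form (2) with $M=1$, memory at most $N$, and $\tau\le5/4$.

**Theorem 3 (Sampled tracking in every norm).** *Under (A1)–(A3), the scheme (3) satisfies, for all $k\ge0$,*

$$\|y_k-x_k^\star\|\le25\kappa E\,e^{-k/(40\kappa)}+25s\,\frac{\ell\ell_\theta\delta}{c^2},$$

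*where $E<\infty$ depends only on the history, the scheme and $F(\cdot,\theta_0)$. For a constant history $y$, one can take $E=\|F(y,\theta_0)\|/(2\ell)$.*

*Proof.* Let $J_k$ be the resolvent of $F(\cdot,\theta_{(k+1)s})$. It fixes $x_k^\star$ and has Lipschitz constant $q=2\kappa/(2\kappa+1)$. Put $\Delta=s\ell_\theta\delta/c$. By (F2),

$$\|x_k^\star-x_{k-m}^\star\|\le m\Delta,\qquad \|J_kx-J_{k-m}x\|\le \frac{m\Delta}{2\kappa}.$$

Let $e_k=\|y_k-J_kx_k\|$. Each inner iteration halves the distance to $J_kx_k$, up to a drift error $\Delta/(2\kappa)$. Hence, for $k\ge0$,

$$e_k\le2^{-s}\big(\|x_k-y_k\|+e_k\big)+\Delta .$$

Extend the history constantly into the past, set $\theta_j=\theta_0$ for $j<0$, and define $x_k$ and $e_k$ for negative $k$ by the same formulas. Let $E=\sup_{k<0}e_k$. For a constant history, (F2) gives $E\le h\|F(y,\theta_0)\|$.

Set $\rho=e^{-1/(40\kappa)}$ and $\omega_k=\Delta+E\rho^k$. If $E=0$, argue with any positive $E$ and let it tend to zero. For every $k\in\mathbb Z$,

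$$e_k\le2^{1-s}\|x_k-y_k\|+2\omega_k. \tag{4}$$

We have $\omega_{k-j}\le\rho^{-j}\omega_k$ for $j\ge0$. Since $N<4\kappa$, also $\rho^{-j}\le1+j/(30\kappa)\le2$ for $0\le j\le N$. Therefore

$$q\sum_jp_j\rho^{-j}\le\Big(1-\frac1{3\kappa}\Big)\Big(1+\frac1{24\kappa}\Big)\le1-\frac1{4\kappa}. \tag{5}$$

Fix a horizon $k_0$ and define the finite quantities

$$R=\sup_{k\le k_0}\frac{\|y_k-x_k^\star\|}{\omega_k},\qquad
\bar e=\sup_{k\le k_0}\frac{e_k}{\omega_k},\qquad
d_m=\sup_{k\le k_0}\frac{\|y_k-y_{k-m}\|}{\omega_k}.$$

From $\|y_k-x_k^\star\|\le q\|x_k-x_k^\star\|+e_k$ and (5), we get $R\le(1-\frac1{4\kappa})R+\frac54+\bar e$. Thus

$$R\le\kappa(5+4\bar e). \tag{6}$$

Next, take $m=2^i<N$ and put $r=p_{1+m}=1/(4Lm)\le p_1$. Let $p'\ge0$ be obtained from $p$ by subtracting $r$ at the lags $1$ and $1+m$. The two removed terms telescope:

$$x_k-x_{k-m}=\sum_jp'_j\,(y_{k-j}-y_{k-j-m})+r\,(y_{k-1}-y_{k-1-2m}).$$

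Moreover, $m<2\kappa$ gives

$$\|y_k-y_{k-m}\|\le q\|x_k-x_{k-m}\|+e_k+e_{k-m}+\Delta .$$

With $r'=qr/\rho\ge1/(6Lm)$, these relations and (5) yield

$$d_m\le(1-2r')d_m+r'd_{2m}+3\bar e+1,$$

and hence

$$\frac{d_m}m\le\frac{d_{2m}}{2m}+3L(3\bar e+1).$$

Sum over the $L$ scales. Using $d_N\le3R+N$, (6) and $N<4\kappa$, we obtain

$$d_1\le\Big(\frac\kappa N+L^2\Big)(19+12\bar e).$$

Finally, $\|x_k-y_k\|\le2\tau d_1\omega_k$. By (4) and the choice of $s$,

$$\bar e\le5\cdot2^{-s}d_1+2\le\frac{19+12\bar e}{32}+2.$$

So $\bar e\le5$, and (6) gives $R\le25\kappa$ for every horizon. ∎

With the largest $L$, we have $s=O(\log\log\kappa)$. For a constant parameter and constant history $y$, the scheme then reaches error $\epsilon\|F(y)\|/c$, for $\epsilon\le1/2$, with $O(\kappa\log\log\kappa\,\log(1/\epsilon))$ evaluations.

## IV. Lower Bounds for Averaged Runge–Kutta Schemes

In this section, $C$ and the constants in $O(\cdot)$ depend only on $M$. For a given scheme, put

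$$\lambda=\frac{h\ell}M\in(0,1],\qquad Q=\Big(\frac{2s\tau}\lambda\Big)^{s\tau}\ge2 .$$

**Theorem 4 (Periodic orbits).** *There is a constant $C$ with the following property. Suppose that a scheme from Definition 1 satisfies*

$$\kappa\ge\min\{WQ^C,\ \exp(Q^C)\}. \tag{7}$$

*Then there are a norm on some $\mathbb R^d$, with $\|\cdot\|_\infty\le\|\cdot\|\le2\|\cdot\|_\infty$, and a parameter-independent field satisfying (A1) and (A3), on which the scheme has a nonconstant periodic orbit.*

We first construct a filter with a nonnegative kernel that the scheme, for a while, cannot distinguish from a signed kernel. We then use copies of it to enlarge the distances between stages on a slow circle. This gain compensates for the damping introduced by the scheme.

### A. A Filter That the Scheme Misreads

Replacing $F$ by $hF$, we work with step size one. A *stage* is a pair $\sigma=(k,l)$. Let $\hat p(\varrho)=\sum_jp_j\varrho^j$, and write $1/(1-\hat p(\varrho))=\sum_{j\ge0}r_j\varrho^j$. The $r_j$ are renewal probabilities, so $0\le r_j\le1$.

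Suppose the field values form a sequence $v$ that vanishes for $k<0$, and the history is zero. The stage values in (2) are then

$$(Hv)_{k,l}=\sum_ma_{lm}v_{k,m}+\sum_{j\ge1}r_j\sum_mb_mv_{k-j,m}. \tag{8}$$

The operator $H$ is strictly lower triangular in the order of evaluation. Set

$$K=\lceil16M^2\tau\log(600M^2)\rceil,\qquad n=s(K+1),$$

$$\alpha=\frac\lambda{36M^2},\qquad \xi_0=\frac\alpha{6Mn^2},\qquad \gamma=\frac{\xi_0^{\,n+1}}{60\,(2n)!}.$$

Let $\chi_j(\xi)=e^{-\xi}\xi^j/j!$. Let $\mathcal Z$ be the space of functions $z=z_\infty+\sum_{j=0}^{2n}z_j\chi_j$ on $[0,\infty)$, with norm

$$\|z\|=\max\Big\{\sup_{\xi\ge0}|z(\xi)|,\ \max_{0\le j\le2n}|z_j|\Big\}.$$

Since $\sum_j\chi_j\le1$, this norm lies between the $\ell_\infty$ norm of $(z_\infty,z_0,\dots,z_{2n})$ and twice that norm.

Differentiation $D$ annihilates constants and maps the coefficients $z_j$ to $z_{j+1}-z_j$, with $z_{2n+1}=0$. Hence $\|D\|\le2$. The semigroup $e^{tD}$ translates functions and forms Poisson averages of coefficients, so it increases neither term of the norm. Thus $\operatorname{osL}(D)\le0$.

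With $T(\xi)=\sum_{j<n}(2\xi)^j/j!$, define

$$g_+=\gamma e^{-\xi}T(\xi)\Big(1+\frac\xi{\xi_0}\Big),\qquad
g_-=\gamma e^{-\xi}T(\xi)\Big(1-\frac\xi{\xi_0}\Big)\Big(1-\frac{\xi^n}{\xi_0^n}\Big).$$

**Lemma 5 (Misread kernels).** *For either choice $g=g_\pm$:*

*(i) $\|U(1-g)+\widetilde Ug\|\le\max\{|U|,|\widetilde U|\}$ for all real $U,\widetilde U$.*

*(ii) Let $v$ vanish for $k<0$. Run the scheme from zero history, with stage values $\zeta_\sigma$ and field values*

$$\alpha\big(D\zeta_\sigma-\zeta_\sigma+v_\sigma g_\pm\big). \tag{9}$$

*Then every stage with $k\le K$ satisfies*

$$\zeta_\sigma(0)=\alpha\gamma\big[(Hv)_\sigma\pm6Mn^2(H^2v)_\sigma\big].$$

*Proof.* Both $g_\pm$ are nonnegative. The polynomials $e^\xi g_\pm$ have degree at most $2n$, and their absolute coefficients sum to at most $4e^2\gamma\xi_0^{-n-1}$. So the coefficients of $g_\pm$ in the basis $\chi_j$ have modulus at most $1/2$, and $0\le g_\pm\le1/2$. This proves (i).

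Solving the triangular recursion gives

$$\zeta_\sigma=\sum_{m\ge0}\alpha^{m+1}(H^{m+1}v)_\sigma\,(D-I)^mg_\pm .$$

There are $n$ stages with $0\le k\le K$, so terms with $m\ge n$ vanish at these stages. The number $((D-I)^mg_\pm)(0)$ is the $m$th derivative of $e^{-\xi}g_\pm$ at zero. This function agrees with $\gamma(1\pm\xi/\xi_0)$ to order $n-1$, which proves (ii). ∎

### B. Construction of the Orbit

*Proof of Theorem 4.* Set

$$v_0=\frac1{4s\tau},\qquad \eta=v_0\alpha\gamma,\qquad \varepsilon=\frac{\eta\alpha^2}{C_1},$$

where $C_1$ is sufficiently large in terms of $M$. The implicit constants in Steps 1–4 do not depend on $C_1$. Errors of order $\varepsilon/\alpha^2$ are therefore as small a fraction of $\eta\le v_0$ as we wish.

Lemma 7 in the Appendix provides an even period $P\ge30\tau^2/\varepsilon$ and a number $\nu\in[1/2,\tau]$ such that

$$\Omega=\frac{2\pi}P,\qquad \Lambda=\frac1{\hat p(e^{-\mathrm i\Omega})}-1,\qquad |\Lambda-\mathrm i\nu\Omega|\le\varepsilon\Omega .$$

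Put $X=1/(\nu\Omega)$ and $\beta=\varepsilon/X$. Then $1/X\le\varepsilon$, $K^2\Omega=O(\varepsilon)$ and $P\ge8K$.

*Step 1: Grouping stages into cells.* Give each stage the nominal time

$$t_{k,l}=\frac k\nu+\sum_ma_{lm}.$$

These times form a $1/\nu$-periodic set with at most $s$ points per period. Choose $t_0\in[M,M+1/\nu]$ to be the midpoint of a gap of length at least $1/(s\nu)$.

Let $v_\sigma=1$ if $t_\sigma>t_0$, and $v_\sigma=0$ otherwise. Thus $v_{k,l}$ is the indicator of $k\ge m_l$, for integers $0\le m_l\le4M\tau\le K$.

There is an open interval $(\vartheta,\vartheta+\frac1{n+1})\subset(0,1)$ containing none of the $n$ numbers $(H^2v)_{k,l}$ with $0\le k\le K$. Let $n_l$ be the first $k$ for which $(H^2v)_{k,l}>\vartheta$. Lemma 8 shows that $0\le n_l\le K$. By construction,

$$(H^2v)_{n_l,l}-(H^2v)_{k',l'}\ge\frac1{2n}\qquad\text{whenever }k'<n_{l'}. \tag{10}$$

The *cell* of the stage $(k,l)$ is $k-n_l$ modulo $P$.

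*Step 2: A reference circle.* Let $\mathbf 1$ be the all-ones vector and $\mathbf e=(e^{-\mathrm in_l\Omega})_l=\mathbf 1+O(\varepsilon)$. For $f\in\mathbb C$, put

$$V=(I+\beta A)^{-1}(f\mathbf e-\varepsilon\mathbf 1).$$

Then $b^\top V$ is affine in $f$, with slope $1+O(\varepsilon)$ and intercept $O(\varepsilon)$. Choose $f$ so that $b^\top V=\Lambda X$. Since $\Lambda X=\mathrm i+O(\varepsilon)$, we get $V_l=\mathrm i+O(\varepsilon)$ for all $l$. Define

$$V_{k,l}=e^{\mathrm ik\Omega}V_l,\qquad w_{k,l}=e^{\mathrm ik\Omega}\big(X+(AV)_l\big),\qquad u_\sigma=w_\sigma+\frac{V_\sigma}\alpha .$$

The sequences $x_k=Xe^{\mathrm ik\Omega}$ and $y_k=(1+\Lambda)x_k$ solve (2) exactly, with stage values $w_\sigma$ and field values $V_\sigma=\alpha(u_\sigma-w_\sigma)$.

Write $\bar w_\sigma=Xe^{\mathrm it_\sigma/X}$ and $\psi=1/(\alpha X)$. Taylor expansion gives

$$w_\sigma=\bar w_\sigma+O(\varepsilon),\qquad u_\sigma=e^{\mathrm i\psi}\bar w_\sigma+O(\varepsilon/\alpha^2). \tag{11}$$

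Also, $V_\sigma+\beta w_\sigma=fe^{\mathrm i(k-n_l)\Omega}$ depends only on the cell. Stages in the same cell therefore satisfy

$$u_\sigma-u_{\sigma'}=(1-\beta/\alpha)(w_\sigma-w_{\sigma'}). \tag{12}$$

*Step 3: Blocks.* A *block* consists of a choice of $g\in\{g_+,g_-\}$, two real $P$-periodic input sequences $U,\widetilde U$, and a $P$-periodic solution of (2) in $\mathcal Z$ whose stage values $z_\sigma$ have field values

$$\alpha\big(Dz_\sigma-z_\sigma+U_\sigma(1-g)+\widetilde U_\sigma g\big). \tag{13}$$

We require, for all pairs of stages, that

$$\max\{|U_\sigma-U_{\sigma'}|,\ |\widetilde U_\sigma-\widetilde U_{\sigma'}|\}\le|u_\sigma-u_{\sigma'}|. \tag{14}$$

Let $\Pi_\varphi(w)=\operatorname{Re}(e^{-\mathrm i\varphi}w)$. For every $\varphi$ there is a *plain block*, with $U=\widetilde U=\Pi_\varphi(u)$ and constant functions $z_\sigma=\Pi_\varphi(w_\sigma)$.

For a second kind of block, take an integer $0<m<P$. Let $\tilde v_\sigma$ indicate that $t_\sigma$ lies in $(t_0,t_0+m/\nu)$ modulo $2\pi X$. Set

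$$\varphi=\psi+\frac{t_0}X+\frac{m\Omega}2,\qquad U=\Pi_\varphi(u),\qquad\widetilde U=U-v_0\tilde v .$$

Lemma 9 applies to $B=\alpha(D-I)$ acting on the coefficients of $\chi_0,\dots,\chi_{2n}$. It gives a periodic solution $\tilde\zeta$ of (9) with $\tilde v$ in place of $v$. By linearity,

$$z_\sigma=\Pi_\varphi(w_\sigma)-v_0\tilde\zeta_\sigma \tag{15}$$

is a solution with field values (13).

To check (14), it suffices to consider $\tilde v_\sigma=1$ and $\tilde v_{\sigma'}=0$. The arc defining $\tilde v$ is a superlevel set of $\Pi_\varphi(e^{\mathrm i\psi}\bar w)$. Hence (11) gives

$$-v_0-O(\varepsilon/\alpha^2)\le\widetilde U_\sigma-\widetilde U_{\sigma'}\le|u_\sigma-u_{\sigma'}|.$$

Both endpoints of the arc lie in gaps of length at least $4v_0$. Therefore $|u_\sigma-u_{\sigma'}|\ge\frac8\pi v_0-O(\varepsilon/\alpha^2)$, and (14) follows. Shifting $\tilde v$ by $k_0$ steps and adding $k_0\Omega$ to $\varphi$ also gives a block.

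*Step 4: Separating different cells.* We claim that for stages $\sigma,\sigma'$ in different cells, some block satisfies

$$|z_\sigma(0)-z_{\sigma'}(0)|\ge|u_\sigma-u_{\sigma'}|+\eta/2. \tag{16}$$

After exchanging and shifting the stages, assume $\sigma=(n_l,l)$ and $\sigma'=(n_{l'}-j,l')$ with $1\le j\le P/2$. Use the block (15) with

$$m=P/2-j+K+1 .$$

The chord $\bar w_\sigma-\bar w_{\sigma'}$ is a real multiple of $e^{\mathrm i\varphi'}$, where $\varphi'=\pi/2+(t_\sigma+t_{\sigma'})/(2X)$. Both $\varphi$ and $\varphi'$ equal $\pi/2-j\Omega/2+O(K\Omega+\psi)$. Projection by $\Pi_\varphi$ therefore shortens the chord by at most $O(X(K\Omega+\psi)^2)=O(\varepsilon/\alpha^2)$. By (11),

$$|\Pi_\varphi(w_\sigma-w_{\sigma'})|\ge|u_\sigma-u_{\sigma'}|-O(\varepsilon/\alpha^2). \tag{17}$$

The sequences $\tilde v$ and $v$ agree on steps $K+m-P,\dots,K$. This range contains the last $P/4$ steps up to each of $\sigma$ and $\sigma'$. By Lemma 9, at these two stages $\tilde\zeta$ differs from the solution $\zeta$ of Lemma 5 by $O(\tau/(\alpha^2P))=O(\varepsilon/\alpha^2)$.

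By (8), $|Hv|\le Mn$ at both stages. Lemma 5 and (10) now give, for $g=g_\pm$,

$$\pm v_0\big(\zeta_\sigma(0)-\zeta_{\sigma'}(0)\big)\ge\eta\,(3Mn-2Mn)\ge\eta .$$

Choose the sign so that the two terms of (15) contribute to $z_\sigma(0)-z_{\sigma'}(0)$ with the same sign. Together with (17), this proves (16).

*Step 5: The vector field.* For each pair of stages modulo $P$, take a plain block with $|z_\sigma(0)-z_{\sigma'}(0)|=|w_\sigma-w_{\sigma'}|$. For each pair in different cells, also take a block satisfying (16).

Give the product of these finitely many copies of $\mathcal Z$ the maximum norm, and let $Y_\sigma$ collect the stage values. Then

$$|u_\sigma-u_{\sigma'}|\le(1-\beta)\|Y_\sigma-Y_{\sigma'}\| \tag{18}$$

for all pairs. Within a cell, this follows from (12). Between cells, it follows from (16) and $\beta|u_\sigma-u_{\sigma'}|\le3\varepsilon\le\eta/4$.

By (14) and (18), each input is a well-defined $(1-\beta)$-Lipschitz function of the point $Y_\sigma$. Extend each input to the whole product by (F3), and define the field blockwise by (13). By Lemma 5(i) and (F1), its one-sided Lipschitz constant is at most $-\alpha\beta$ and its Lipschitz constant is at most $4\alpha$. The periodic solution constructed above is an orbit of the scheme for this field. It is nonconstant in every plain block.

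Divide the field by $h$ to restore the original step size. Then (A3) holds because $4\alpha\le h\ell$, and (A1) holds if $\kappa\ge36M^3/\beta$.

It remains to estimate $\beta$. Since $n=O(s\tau)$, our choices give $1/\varepsilon\le Q^{O(1)}$. Also $1/\beta\le P/\varepsilon$. The upper bound on $P$ in Lemma 7 shows that (7) implies $\kappa\ge36M^3/\beta$ when $C$ is large enough. ∎

### C. Consequences for Tracking

**Theorem 6 (Memory and overhead).** *Fix $M\ge1$ and let $\kappa$ be sufficiently large in terms of $M$. For $W\ge1$, let $\Gamma^\star$ be the infimum of the overheads of the schemes in Definition 1 with memory at most $W$. Then*

$$\frac{\Psi}{C\log\Psi}\le\Gamma^\star\le C\,\Psi,\qquad \Psi=\log\Big(\frac\kappa W+\log\kappa\Big).$$

*Moreover, every such scheme with $W=1$ and $s$ stages has overhead at least $\kappa^{1/(Cs)}/C$.*

*Proof.* The upper bound is Theorem 3 with $L=\min\{\lfloor\log_2W\rfloor,\lceil\log_2(2\kappa)\rceil\}$.

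For the lower bound, consider a scheme with finite overhead $\Gamma$. Apply it to the scalar field $F(x,\theta)=-cx+\ell_\theta\theta$ with $\theta_j=j\delta$, and put $\Delta=s\ell_\theta\delta/c>0$. Let $R$ exceed the limiting error.

For large $k$, we have $|x_k-x_k^\star|\le R+\tau\Delta$. So $\bar F_k=\max_l|F_{k,l}|$ satisfies

$$\bar F_k\le c\,(R+2\tau\Delta+hM\bar F_k).$$

If $\kappa\ge8M^2$, then $Mhc\le1/8$, and hence $|y_k-x_k|\le2Mhc(R+2\tau\Delta)$.

On the other hand, $y_k-x_k=\sum_jp_j(y_k-y_{k-j})$ has Cesàro mean $\tau\Delta$. It follows that $R\ge\tau\Delta/(4Mhc)$. Thus

$$\Gamma\ge\frac Z{4M^2},\qquad Z=\frac{s\tau}\lambda\ge1. \tag{19}$$

Finite overhead excludes nonconstant periodic orbits for a constant parameter. Theorem 4 therefore gives $\kappa/W<Q^C$ and $\log\kappa<Q^C$. Hence $\Psi=O(\log Q)=O(Z\log(2Z))$, and (19) proves the lower bound on $\Gamma^\star$.

If $W=1$, then $\tau=1$ and $Q=(2Z)^s$. So $2Z>\kappa^{1/(Cs)}$, which proves the last statement. ∎

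## V. Discussion

The bound (1) survives sampling in every norm with a loss of $O(\log\log\kappa)$. Within the class of Definition 1, the possibilities are as follows, up to constants.

| Schemes | Lower bound on overhead | Upper bound proved here |
|---|---|---|
| $W=1$, any number of stages | $\log\kappa/\log\log\kappa$ | $\log\kappa$ |
| Any memory, any number of stages | $\log\log\kappa/\log\log\log\kappa$ | $\log\log\kappa$ |

A fixed explicit Runge–Kutta method with step size $O(1/\ell)$ loses a positive power of $\kappa$, regardless of its order. Theorem 6 also shows that overhead $O(\log\log\kappa)$ requires memory $\kappa^{1-o(1)}$ in this class.

We have not closed the factor $\log\Psi$ between the two bounds. The counterexamples are only guaranteed to be Lipschitz, their dimension depends on the scheme, and the history is chosen on the periodic orbit. The lower bound does not cover adaptive, time-varying or signed averaging, reuse of field values from earlier steps, or steps much longer than $1/\ell$. Whether any of these permits bounded overhead in every norm remains open.

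## Appendix: Proofs and Additional Results

**Lemma 7 (A weakly damped frequency).** *For $0<\varepsilon\le1$, there are $\nu\in[1/2,\tau]$ and an even integer $P$ with*

$$\frac{30\tau^2}\varepsilon\le P\le\min\Big\{\frac{32\tau W}\varepsilon,\ e^{O(\tau/\varepsilon)}\Big\}$$

*such that $\Omega=2\pi/P$ and $\Lambda=1/\hat p(e^{-\mathrm i\Omega})-1$ satisfy $|\Lambda-\mathrm i\nu\Omega|\le\varepsilon\Omega$.*

*Proof.* For any $P\ge30\tau^2/\varepsilon$, put $\nu=\sum_{j\le1/\Omega}jp_j$. Markov's inequality gives $\nu\ge1-\tau\Omega\ge1/2$.

Let $\Lambda_0=1-\hat p(e^{-\mathrm i\Omega})$. Then $|\Lambda_0|\le\tau\Omega\le1/2$, so $|\Lambda-\Lambda_0|\le2\tau^2\Omega^2\le\varepsilon\Omega/2$. Moreover,

$$|\Lambda_0-\mathrm i\nu\Omega|\le2\Omega\,S(\Omega),\qquad S(\Omega)=\sum_jjp_j\min\Big\{j\Omega,\frac1{j\Omega}\Big\}.$$

It suffices to achieve $S(\Omega)\le\varepsilon/4$. We give two choices of $P$ and take the smaller.

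First, $S(\Omega)\le\Omega\tau W$, so any even $P\in[30\tau W/\varepsilon,32\tau W/\varepsilon]$ works.

Second, take an even $P_0\in[30\tau^2/\varepsilon,32\tau^2/\varepsilon]$. Summing geometric series shows that the values of $S$ at the periods $2^mP_0$, $m\ge0$, add up to at most $4\tau$. So one of the first $\lceil16\tau/\varepsilon\rceil$ of these periods works. ∎

**Lemma 8 (Double integration of a step).** *Let $v_{k,l}$ be the indicator of $k\ge m_l$, where $0\le m_l\le4M\tau$. With $H$ and $K$ as in Section IV-A, every $l$ satisfies $\max_{0\le k\le K}(H^2v)_{k,l}\ge1$.*

*Proof.* Put $\varrho=1-1/(8M^2\tau)$ and $G=\hat p(\varrho)/(1-\hat p(\varrho))$. Since $1-\hat p(\varrho)\le\tau(1-\varrho)$, we have $G\ge7M^2$.

The generating function of $H$ at $\varrho$ is $A+G\mathbf 1b^\top$. Also $1-\frac1{2M}\le\varrho^{m_l}\le1$, so $\sum_lb_l\varrho^{m_l}\ge1/2$. Consequently,

$$(1-\varrho)\sum_{k\ge0}\varrho^k(H^2v)_{k,l}\ge\frac{G^2}2-2M^2G-M^2\ge\frac{G^2}6. \tag{20}$$

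The inequalities $1-\varrho^{j/4}\ge(1-\varrho^j)/4$ give

$$\sum_{j=0}^kr_j\le\frac{\varrho^{-k/4}}{1-\hat p(\varrho^{1/4})}\le4(1+G)\varrho^{-k/4}\le5G\varrho^{-k/4}.$$

By (8), $|(H^2v)_{k,l}|\le25M^2G^2\varrho^{-k/2}$. The terms of (20) with $k>K$ therefore contribute at most $50M^2G^2\varrho^{K/2}\le G^2/12$. The remaining terms have total weight at most one and contribute at least $G^2/12\ge1$. ∎

**Lemma 9 (Fading memory).** *Let $h=1$ and $0<\alpha\le1/(36M^2)$. Suppose $\|I+B\|_\infty\le1-\alpha$ and $\|B\|_\infty\le3\alpha$. For every bounded sequence $f$, the scheme with field values $BY_\sigma+f_\sigma$ has a unique bounded solution on $k\in\mathbb Z$. The solution depends linearly and causally on $f$, and is $P$-periodic if $f$ is.*

*If $\|f_\sigma\|_\infty\le1$ for all $\sigma$, and $f$ vanishes on the steps in $(k-N,k]$, then $\|Y_{k,l}\|_\infty\le16M\tau/(\alpha^2N)$.*

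*Proof.* All norms here are $\ell_\infty$ norms. Let $\bar f_k$ and $\bar F_k$ be the largest norms of the forcing and of the field values in step $k$. Then $\bar F_k\le3\alpha(\|x_k\|+M\bar F_k)+\bar f_k$, so $\bar F_k\le6\alpha\|x_k\|+2\bar f_k$. The identity

$$y_k=(I+B)x_k+\sum_lb_l\big(B(Y_{k,l}-x_k)+f_{k,l}\big)$$

now gives

$$\|y_k\|\le(1-\alpha/2)\|x_k\|+2M\bar f_k .$$

Thus the recursion is a contraction on bounded sequences. Its Neumann series proves the first assertions.

Let $S_m$ be a sum of $m$ independent lags with law $p$. Under the last hypothesis, iteration and Markov's inequality give

$$\|x_k\|\le2M\sum_{m\ge1}(1-\alpha/2)^{m-1}\Pr(S_m\ge N)\le\frac{8M\tau}{\alpha^2N}.$$

Finally, $\bar f_k=0$ implies $\|Y_{k,l}\|\le2\|x_k\|$. ∎
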